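# Exact Limits of Self-Training for Non-Decomposable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for long-tailed data are judged by non-decomposable metrics, such as worst-case recall, that one rare class can determine. Existing analyses of consistency regularization mostly bound the overall error, or use class-conditional distributions that unlabeled data do not supply. We determine what can be attained from unlabeled data, an augmentation, and a dimension-free number of labels. If a class has *purity* $\theta$ and *expansion* $\gamma$ under the augmentation, a cost-sensitive self-training algorithm attains precision and recall
$$\kappa=\frac{(\gamma\theta-1)_+}{\gamma-1}$$
on it, up to $\varepsilon$. This holds for all $K$ classes at once, with $O(\varepsilon^{-2}\log K)$ labels per class. The class priors and the outliers in the unlabeled data are arbitrary, and no pseudo labeler is assumed. We prove that $\kappa$ is the exact minimax value of worst-case recall under coverage constraints. We also locate the critical imbalance ratio. When augmented examples of two classes can be classified with error $\beta\to0$, the minimax worst-case recall drops from $1$ to $1/2$ at imbalance $(\gamma-1)/\beta$.

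## 1 Introduction

Self-training methods such as FixMatch [18] learn from few labels by making predictions agree across augmentations. Wei et al. [19] explained their accuracy through *expansion*: augmentation spreads each small part of a class over a larger part of it. On long-tailed data, however, a classifier can be accurate and still miss a whole class. Practitioners therefore use worst-case recall, coverage, macro-F1 and similar functions of the confusion matrix.

Rangwani et al. [15] proposed Cost-Sensitive Self-Training (CSST) for such metrics. They proved that a class-weighted consistency regularizer improves the weighted error of a good pseudo labeler. That regularizer is an expectation under the class-conditional distributions, so evaluating it requires the labels of the unlabeled data. The unlabeled data reveal only a mixture. If a head class is a thousand times larger than a tail class, and one percent of its augmentations resemble the tail, then the tail is outnumbered ten to one in its own region. This leads to our question: *how well can a non-decomposable metric be optimized from the unlabeled mixture and a few labels, and how much imbalance can be tolerated?*

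The answer depends on two numbers per class. Purity $\theta$ measures how recognizable the class remains after augmentation. Expansion $\gamma$ measures how well augmentation erases differences within the class. Unlabeled data are guaranteed to help exactly when $\gamma\theta>1$. Purity may be arbitrarily small, so the class need not be a sparse cut of the augmentation graph. Our main tool is one representation, computed without labels, that is consistent on *every* subpopulation of a given mass to the extent of that subpopulation's purity.

Our contributions are:

**a)** An algorithm that matches every class prior in coverage and attains recall and precision $\kappa(\theta_i,\gamma_i)$ on every class $i$ (Secs. 3.3 and 4). It covers IoU, Q-mean and contaminated unlabeled data, which were outside the analysis of [15].

**b)** A matching lower bound, with no loss in the constant (Sec. 3.4).

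**c)** An all-or-nothing threshold for worst-case recall in terms of the imbalance ratio (Sec. 3.5).

## 2 Preliminaries

### 2.1 Non-Decomposable Metrics

Let $\mathcal X$ be a finite instance space. None of our upper bounds depends on its size. An example $x\sim Q$ has a label $y\in\{0,1,\dots,K\}$. The label $0$ marks outliers, which may be absent or may make up most of the data. We write
$$\pi_i=\mathbb P(y=i),\qquad \eta_i(x)=\mathbb P(y=i\mid x),\qquad P_i=\text{law of }x\text{ given }y=i,$$
and assume $\pi_i>0$ for $i\in[K]$. The supports of the $P_i$ may overlap.

A randomized classifier $F$ predicts $j$ with probability $F_j(x)$. Its recall, coverage and precision are
$$\mathrm{rec}_i[F]=\mathbb E_{P_i}F_i,\qquad \mathrm{cov}_i[F]=\mathbb E_QF_i,\qquad \mathrm{prec}_i[F]=\frac{\pi_i\,\mathrm{rec}_i[F]}{\mathrm{cov}_i[F]}.$$
The worst-case recall is $\min_{i\in[K]}\mathrm{rec}_i[F]$.

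### 2.2 Learning with Augmentations

An augmentation is a Markov kernel $\mathcal A$ from $\mathcal X$ to a finite set $\mathcal X'$ of *views*. The view $x'\sim\mathcal A(x)$ is independent of $y$ given $x$. We put $\tilde\eta_i(x')=\mathbb P(y=i\mid x')$.

A *learner with $n$ labels per class* receives $Q$, $\mathcal A$, the priors, and $n$ independent examples from each of $P_1,\dots,P_K$. It outputs a classifier on $\mathcal X$. Access to $Q$ models abundant unlabeled data, and Theorem 6 replaces it by a finite sample. The priors are also an input to CSST.

## 3 Limits of Self-Training for Non-Decomposable Metrics

This section introduces the two parameters and states the main results. The proofs are in the Appendix.

### 3.1 Purity

**Definition 1.** The *purity* of class $i$ is
$$\theta_i=\Big(\mathbb E\big[\sqrt{\tilde\eta_i(x')}\,\big|\,y=i\big]\Big)^2=\Big(\mathbb E\,\tilde\eta_i(x')^{3/2}\big/\pi_i\Big)^2 .$$

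Purity is an average of the share that class $i$ holds in its own views. Suppose a set $G$ of views detects the class with precision $p$ and recall $r$. Hölder's inequality gives $\mathbb E\tilde\eta_i^{3/2}\ge(\mathbb E[\tilde\eta_i\mathbf 1_G])^{3/2}/\mathbb P(G)^{1/2}=\pi_i r\sqrt p$. Hence
$$\theta_i\ge p\,r^2.\tag{1}$$

### 3.2 Expansion

We use the spectral form of expansion, which suits sampled augmentations.

**Definition 2.** For $\gamma\ge1$, class $i$ is *$\gamma$-expanding* if, for every $g:\mathcal X\to\mathbb R$,
$$\mathrm{Var}\big(\mathbb E[g(x)\mid x',y=i]\;\big|\;y=i\big)\le\tfrac1\gamma\,\mathrm{Var}\big(g(x)\mid y=i\big).$$

Equivalently, the squared maximal correlation of $x$ and $x'$ within the class is at most $1/\gamma$. Every class is $1$-expanding. Taking $g$ to be an indicator and applying Cauchy–Schwarz shows that a subset of the class of mass $p$ shares views with a subset of mass at least $\gamma p/(1+(\gamma-1)p)$. So $\gamma$ plays the role of the expansion factor in [15, 19].

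We define
$$\kappa(\theta,\gamma)=\frac{(\gamma\theta-1)_+}{\gamma-1}\quad\text{for }\gamma>1,\qquad \kappa(\theta,1)=0 .$$

### 3.3 A Guarantee for Every Class

**Theorem 1.** *Let class $i$ have purity $\theta_i$ and be $\gamma_i$-expanding, for $i\in[K]$. With $2n$ labels per class, Algorithm 1 outputs a classifier $\widehat F$ with $\mathrm{cov}_i[\widehat F]=\pi_i$ for all $i$. With probability at least $1-\delta$,*
$$\mathrm{rec}_i[\widehat F]=\mathrm{prec}_i[\widehat F]\ \ge\ \kappa(\theta_i,\gamma_i)-12\sqrt{\frac{\log(3K/\delta)}{n}}\qquad\text{for all } i\in[K].$$
*The algorithm does not use the values $\theta_i$ or $\gamma_i$.*

**Remark.** The bound for class $i$ involves only the two parameters of that class. The other classes and the outliers need not expand, and the imbalance ratio does not appear.

Let $\ell_i$ be the positive part of the right-hand side. The same classifier has $\mathrm{F1}_i\ge\ell_i$ and $\mathrm{IoU}_i\ge\ell_i/(2-\ell_i)$. It also has value at least $\psi(\ell_1,\dots,\ell_K)$ for every nondecreasing function $\psi$ of the recalls. This includes worst-case recall, G-mean, H-mean and Q-mean.

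### 3.4 The Guarantee Is Exact

In the next theorem, a *family* is a finite set of problems that share $Q$, $\mathcal A$ and the priors, and whose classes have disjoint supports. Expectations are over a uniformly random member, the labeled sample and the learner's randomness.

**Theorem 2.** *Fix any $n$ and $\varepsilon>0$.*

*(a) Let $1/\gamma_i<\theta_i<1$ and $\kappa_i=\kappa(\theta_i,\gamma_i)$. Take any priors with $\sum_{i\in[K]}\pi_i/\kappa_i\le1$. There is a family with these parameters on which every learner with $n$ labels per class satisfies*
$$\mathbb E\,\mathrm{rec}_i\le\kappa_i\,\frac{\mathbb E\,\mathrm{cov}_i}{\pi_i}+\varepsilon\qquad\text{for all }i\in[K].$$

*(b) Let $1<r<k$ be integers, $\theta=1/r$ and $\gamma=(k-1)/(k\theta-1)$, so that $\kappa(\theta,\gamma)=1/k$. Let the classes form groups of $k$ with equal priors inside each group, and let $\pi_0=0$. There is a family in which all classes have purity $\theta$ and are $\gamma$-expanding, and on which every learner with $n$ labels per class satisfies*
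$$\mathbb E\,\frac1K\sum_{i\in[K]}\mathrm{rec}_i\le\kappa(\theta,\gamma)+\varepsilon .$$
*If $k$ and $r$ are powers of two, inputs of dimension $O(Kn\log k+\log(1/\varepsilon))$ suffice.*

**Remark.** Consider all problems whose classes have purity at least $\theta$ and are $\gamma$-expanding, with priors as in (a). Under the constraints $\mathrm{cov}_i\le\pi_i$, the minimax worst-case recall converges to exactly $\kappa(\theta,\gamma)$ as $n\to\infty$. In the setting of (b), the same value is minimax for worst-case and mean recall with no coverage constraint. Exceeding it can take a number of labels linear in the dimension.

### 3.5 The Critical Imbalance Ratio

For a rare class, any constant value of $\kappa$ can be amplified to nearly perfect worst-case recall. This gives a sharp transition.

**Theorem 3.** *Fix $\gamma>1$ and $b>0$. For $\beta\in(0,1)$, consider the two-class problems without outliers in which*

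- *the imbalance ratio $\rho=\pi_2/\pi_1$ equals $b/\beta$,*
- *class 1 is $\gamma$-expanding, and*
- *some classifier of views errs with probability at most $\beta$ on each class.*

*(a) Suppose $b<\gamma-1$. There are $C,c,\beta_0>0$, depending only on $\gamma$ and $b$, such that for $\beta\le\beta_0$ a learner with $\lceil C\log(2/\delta)\rceil$ labels per class attains worst-case recall at least $1-e^{-c\sqrt{\log\rho}}$ with probability at least $1-\delta$.*

*(b) Suppose $b\ge\gamma-1$. For all $\beta$, $n$ and $\varepsilon>0$, every learner with $n$ labels per class has expected worst-case recall at most $1/2+\varepsilon$ on one of these problems. This holds even if both classes are $\gamma$-expanding and have disjoint supports.*

**Remark.** The critical ratio is $\rho=(\gamma-1)/\beta$. A bound of order $\beta$ on the overall error stops constraining the tail class once $\beta\rho$ is of order one. Theorem 3 shows that learning continues up to $\beta\rho=\gamma-1$, however large $\gamma$ is, and no further.

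## 4 The Algorithm

**Consistency for All Weightings.** We use a teacher feature $u(x)$ and a student feature $v(x')$. The class-weighted consistency that we would like to make large is $\mathbb E[\eta_i(x)\langle u(x),v(x')\rangle]$. Since $\eta_i$ is unknown, we require consistency under every weighting $f$ of the same mass. The following lemma says that these requirements are compatible with each other and with a constraint that prevents collapse. It makes no assumption on $Q$ or $\mathcal A$.

**Lemma 4.** *For every $\pi\in(0,1]$ there are maps $u$ on $\mathcal X$ and $v$ on $\mathcal X'$, with values in a Euclidean unit ball and depending only on $(Q,\mathcal A,\pi)$, such that*
$$\mathbb E_Q\langle c,u(x)\rangle^2\le\pi\|c\|^2\quad\text{for every vector }c,\tag{2}$$
*and, for all $f:\mathcal X\to[0,1]$ with $\mathbb E_Qf\le\pi$ and all $h:\mathcal X'\to[0,1]$,*
$$\mathbb E\big[f(x)\langle u(x),v(x')\rangle\big]\ \ge\ \tfrac12\,\mathbb E\big[3f(x)h(x')-h(x')^3\big].\tag{3}$$

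The proof obtains $(u,v)$ from a convex–concave saddle-point problem over positive semidefinite matrices of order $|\mathcal X|+|\mathcal X'|$.

Take $\pi=\pi_i$, $f=\eta_i$ and $h=\sqrt{\tilde\eta_i}$ in (3). Then $\mathbb E[fh]=\mathbb E h^3=\pi_i\sqrt{\theta_i}$, so
$$\mathbb E\big[\langle u(x),v(x')\rangle\mid y=i\big]\ge\sqrt{\theta_i}.\tag{4}$$

**Cost-Sensitive Fitting of Pseudo Labels.** Given scores $t_i:\mathcal X\to\mathbb R$, we use $t_i^2$ as a soft pseudo label. For multipliers $\lambda\in\mathbb R^K_{\ge0}$, we fit it with the weighted cross entropy of [12, 15], with gain matrix $\mathrm{diag}(\lambda_i/\pi_i)$:
$$F^\lambda\in\arg\min_{F\in\mathcal C}\ -\sum_{i\in[K]}\frac{\lambda_i}{\pi_i}\,\mathbb E_Q\big[t_i(x)^2\log F_i(x)\big].\tag{5}$$
Here $0\log0=0$, and $\mathcal C$ is the set of classifiers with $\mathrm{cov}_j[F]=\pi_j$ for all $j$.

**Proposition 5.** *The minimum in (5) is attained, and*
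$$\sum_i\lambda_i\,\mathrm{rec}_i[F^\lambda]\ \ge\ \sum_i\lambda_i\Big(2\,\mathbb E_{P_i}t_i-\frac{\mathbb E_Qt_i^2}{\pi_i}\Big).$$
*The same holds if $\mathcal C$ is the set of all classifiers.*

The multipliers are updated by exponentiated gradient on held-out labels, as in [12, 15].

> **Algorithm 1.** Input: $Q$, $\mathcal A$, the priors, and examples $z_{i,1},\dots,z_{i,2n}\sim P_i$ for each $i\in[K]$.
>
> 1. For each $i$, let $u_i$ be the teacher feature of Lemma 4 with $\pi=\pi_i$.
> 2. Set $\hat c_i=\frac1n\sum_{s=1}^n u_i(z_{i,n+s})$ and $t_i(x)=\langle\hat c_i,u_i(x)\rangle$.
> 3. Let $\lambda^1$ be uniform on $[K]$ and $\omega=\frac15\sqrt{8\log K/n}$. For $s=1,\dots,n$:
>    - let $F^s$ solve (5) with $\lambda=\lambda^s$;
>    - set $g_{i,s}=F^s_i(z_{i,s})-2t_i(z_{i,s})+\|\hat c_i\|^2$;
>    - set $\lambda^{s+1}_i\propto\lambda^s_i\exp(-\omega g_{i,s})$, normalized to sum to one.
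> 4. Output $\widehat F=\frac1n\sum_{s=1}^nF^s$.

**Finite Unlabeled Samples.** The recall guarantee extends to a finite unlabeled sample. The size of the model class affects only the number of unlabeled examples.

**Theorem 6.** *Let $\mathcal H$ be a known finite set of pairs $(f,h)$ of $[0,1]$-valued functions that contains $(\eta_i,\sqrt{\tilde\eta_i})$ for each $i\in[K]$. Let $\varepsilon\in(0,1)$ and $\pi_{\min}=\min_{i\in[K]}\pi_i$. In place of $Q$ and $\mathcal A$, give the learner*
$$N\ge C\,(\varepsilon\pi_{\min})^{-6}\log(2K|\mathcal H|/\delta)$$
*independent unlabeled pairs $(x,x')$, where $C$ is an absolute constant. With $2n$ labels per class, it can guarantee with probability at least $1-2\delta$ that every class with $\gamma_i>1$ has*
$$\mathrm{rec}_i[\widehat F]\ge\kappa(\theta_i,\gamma_i)-\frac{9\gamma_i\,\varepsilon}{\gamma_i-1}-12\sqrt{\frac{\log(3K/\delta)}n}.$$

## 5 Related Work

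**Self-Training and Augmentation Graphs.** Wei et al. [19] and Cai et al. [4] analyze consistency regularization under expansion. HaoChen et al. [8] bound the overall error of spectral features. Oberman [13] proves a fast rate in the number of labels for the overall transductive error, assuming balanced components. HaoChen et al. [9] analyze class-mean classifiers when all data split into clusters and each point sends only a small fraction of its edges outside its cluster. The local clustering method of Zhu et al. [21] makes no assumption outside the target cluster, but needs its conductance to be far below its internal connectivity. These results concern classes that are sparse cuts. Theorem 1 allows conductance close to one, holds class by class, and is exactly optimal.

**Non-Decomposable Metrics.** Narasimhan and Menon [12] developed the cost-sensitive losses and multiplier updates that we use. CSST [15] and SelMix [14] bring such objectives to semi-supervised learning. The class-weighted regularizer of CSST is the starting point for Lemma 4.

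**Techniques.** Deriving global correlation from local correlation on an expander follows Arora et al. [1]. Protecting all subpopulations of a given mass is the aim of distributionally robust learning [7], and reweighting arguments for covering a graph by small sparse cuts appear in [2]. Combining untrusted data with a few verified examples is the model of [6]. Without coverage constraints, (5) is a classical analogue of the square-root measurement [3]. Hypercube examples were used in [16] to show limits of contrastive learning. Our linear construction is modeled on the Grassmann code [10].

## 6 Conclusion

Purity and expansion determine the per-class performance that unlabeled data can guarantee with a dimension-free number of labels. The value is $(\gamma\theta-1)_+/(\gamma-1)$, and one cost-sensitive classifier attains it on all classes. This gives a criterion for choosing augmentations on long-tailed data: the expansion of a rare class must exceed the factor by which other data dilute it. A natural next question is whether gradient training of neural features can reach the guarantee of Lemma 4.

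# Appendix

## A Limitations

Our optimality statements are minimax, and a particular problem may allow more than $\kappa$. Without coverage constraints, we prove exactness of $\kappa$ only for the parameters in Theorem 2(b). Spectral expansion of a class is a stronger hypothesis than its neighborhood expansion in the sense of [19]. The priors in the unlabeled data are assumed known. The convex programs have size polynomial in the domain, not in the dimension, and Theorem 6 is only a statistical statement. We do not analyze the training dynamics of FixMatch, and we report no experiments.

## B Proof of Theorem 1

### B.1 Proof Assuming Lemma 4 and Proposition 5

Every $F^s$ lies in the convex set $\mathcal C$, so $\widehat F$ does too. This gives the coverage claim and the equality of precision and recall. Let $c_i=\mathbb E_{P_i}u_i$ and $L=\log(3K/\delta)\ge1$.

**Step 1: the centroids are long.** Fix $i$ with $\gamma_i>1$, and take all expectations in this step given $y=i$. Let $v_i$ be the student feature paired with $u_i$, and let $\bar u(x')=\mathbb E[u_i(x)\mid x']$. By (4), Cauchy–Schwarz and $\|v_i\|\le1$,
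$$\theta_i\le\big(\mathbb E\langle\bar u,v_i\rangle\big)^2\le\mathbb E\|\bar u\|^2 .$$
Apply Definition 2 to each coordinate of $u_i$ and sum. Since $\|u_i\|\le1$,
$$\mathbb E\|\bar u\|^2-\|c_i\|^2\le\frac{1-\|c_i\|^2}{\gamma_i}.$$
Together these give
$$\|c_i\|^2\ge\kappa(\theta_i,\gamma_i),\tag{6}$$
which is trivial when $\gamma_i=1$.

**Step 2: the centroids are well estimated.** We have $\mathbb E\|\hat c_i-c_i\|^2\le1/n$. Changing one example moves $\hat c_i$ by at most $2/n$. By McDiarmid's inequality, with probability at least $1-e^{-L}$,
$$\|\hat c_i-c_i\|^2\le\frac{(1+\sqrt{2L})^2}{n}\le\frac{6L}n.\tag{7}$$

**Step 3: the multipliers balance the classes.** Condition on all $\hat c_i$. Let $\bar g_{i,s}$ be the mean of $g_{i,s}$ given the earlier rounds. Since $\mathbb E_{P_i}t_i=\langle\hat c_i,c_i\rangle$,
$$\bar g_{i,s}=\mathrm{rec}_i[F^s]-2\mathbb E_{P_i}t_i+\|\hat c_i\|^2=\mathrm{rec}_i[F^s]-\|c_i\|^2+\|\hat c_i-c_i\|^2.\tag{8}$$
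By (2), $\mathbb E_Qt_i^2/\pi_i\le\|\hat c_i\|^2$. Proposition 5 therefore gives $\sum_j\lambda^s_j\bar g_{j,s}\ge0$ in every round.

Since $|t_i|\le\|\hat c_i\|\le1$, each $g_{i,s}$ lies in $[-1,4]$. Put $\Delta=5\sqrt{nL/2}$. For losses in an interval of length 5, exponential weights with our step size has regret at most $5\sqrt{n\log K/2}\le\Delta$ [5, Theorem 2.2]. By the Azuma–Hoeffding inequality, each of the $K+1$ inequalities
$$\sum_s\bar g_{i,s}\ge\sum_sg_{i,s}-\Delta\quad(i\in[K]),\qquad\quad\sum_{s,j}\lambda_j^sg_{j,s}\ge\sum_{s,j}\lambda^s_j\bar g_{j,s}-\Delta$$
fails with probability at most $e^{-L}$. When all of them hold, for every $i$,
$$\sum_s\bar g_{i,s}\ \ge\ \sum_sg_{i,s}-\Delta\ \ge\ \sum_{s,j}\lambda_j^sg_{j,s}-2\Delta\ \ge\ -3\Delta .$$
Divide by $n$ and use (6)–(8). With probability at least $1-(2K+1)e^{-L}\ge1-\delta$,
$$\mathrm{rec}_i[\widehat F]\ge\kappa(\theta_i,\gamma_i)-\frac{6L}n-\frac{15}{\sqrt2}\sqrt{\frac Ln}\qquad\text{for all }i.$$
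If $\sqrt{L/n}\le1/12$, the two error terms sum to at most $12\sqrt{L/n}$. Otherwise the theorem is trivial. ∎

### B.2 Proof of Lemma 4

We set up a game in which one player chooses features and the other chooses a vector relaxation of $(f,h)$. Gram matrices are indexed by the disjoint union of $\mathcal X$ and $\mathcal X'$.

**The strategy sets.** Let $\mathcal U$ be the set of Gram matrices of families $(u,v)$ in the unit ball that satisfy
$$\|\mathbb E_Q[\xi u]\|^2\le\pi\,\mathbb E_Q\xi^2\qquad\text{for all }\xi:\mathcal X\to\mathbb R.\tag{9}$$
The operators $\xi\mapsto\mathbb E_Q[\xi u]$ and $c\mapsto\langle c,u(\cdot)\rangle$ are adjoint, so (9) is equivalent to (2).

Let $\mathcal K$ be the set of pairs consisting of a function $m:\mathcal X\to[0,1]$ and the Gram matrix of vectors $a(x),b(x')$ such that, for all $x$, $x'$ and $\xi$,
$$\|a(x)\|^2\le m(x),\quad\|b(x')\|^2\le1,\quad\langle a(x),b(x')\rangle\ge0,\quad\|\mathbb E_Q[\xi a]\|^2\le\pi\,\mathbb E_Q[m\xi^2].\tag{10}$$
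Gram matrices are exactly the positive semidefinite matrices, and all the other constraints are linear in $m$ and the Gram entries. Hence $\mathcal U$ and $\mathcal K$ are nonempty, convex and compact.

**The payoff.** Define
$$\Psi=\mathbb E\Big[2m(x)\langle u(x),v(x')\rangle+\|b(x')\|^2-3\,m(x)^{1/3}\langle a(x),b(x')\rangle^{2/3}\Big].$$
This function is continuous on $\mathcal U\times\mathcal K$ and affine on $\mathcal U$. It is convex on $\mathcal K$, because a weighted geometric mean is concave. Sion's minimax theorem [17] gives
$$\max_{\mathcal U}\min_{\mathcal K}\Psi=\min_{\mathcal K}\max_{\mathcal U}\Psi .$$

**The value is nonnegative.** Fix a point of $\mathcal K$ and respond with
$$u(x)=\frac{a(x)}{\sqrt{m(x)}},\qquad v(x')=\frac{b(x')}{\|b(x')\|},$$
where a vector is set to zero if its denominator vanishes. These vectors lie in the unit ball. Applying the last condition of (10) to $\xi\,\mathbf 1_{m>0}/\sqrt m$ gives (9). So the response lies in $\mathcal U$.

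At each $(x,x')$, the number $\alpha=m\langle u,v\rangle$ is nonnegative and satisfies $\alpha^2\|b\|^2=m\langle a,b\rangle^2$, including when $m=0$ or $b=0$. The AM–GM inequality gives
$$\alpha+\alpha+\|b\|^2\ \ge\ 3\,m^{1/3}\langle a,b\rangle^{2/3}.$$
Thus $\Psi\ge0$ for this response. By the minimax identity, a single $(u,v)$ has $\Psi\ge0$ on all of $\mathcal K$.

**Conclusion.** Given $f$ and $h$ as in the lemma, take $m=f$ and the one-dimensional vectors $a=f$ and $b=h^{3/2}$. The first three conditions of (10) are clear. The last follows from $(\mathbb E_Q[\xi f])^2\le\mathbb E_Qf\cdot\mathbb E_Q[f\xi^2]$. At this point of $\mathcal K$,
$$\Psi=\mathbb E\big[2f\langle u,v\rangle+h^3-3fh\big],$$
and $\Psi\ge0$ is (3). ∎

### B.3 Proof of Proposition 5

In both cases $\mathcal C$ is compact and convex. It contains the true posterior $\eta=(\eta_0,\dots,\eta_K)$ and the constant classifier $(\pi_0,\dots,\pi_K)$. The objective is lower semicontinuous and is finite at the constant classifier. So a minimizer $F$ exists, and $F_i(x)>0$ whenever $\lambda_iQ(x)t_i(x)^2>0$. Below, a term containing $t_i^2/F_i$ is read as zero when this weight vanishes.

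The derivative of the objective along the segment from $F$ to $\eta$ is nonnegative at $F$. That is,
$$\sum_i\frac{\lambda_i}{\pi_i}\,\mathbb E_Q\Big[t_i^2\,\frac{\eta_i-F_i}{F_i}\Big]\le0 .$$
Since $P_i=\eta_iQ/\pi_i$, this reads
$$\sum_i\lambda_i\,\mathbb E_{P_i}\Big[\frac{t_i^2}{F_i}\Big]\le\sum_i\frac{\lambda_i}{\pi_i}\,\mathbb E_Qt_i^2 .$$
Now take the inequality $F_i\ge2t_i-t_i^2/F_i$, integrate it against $\lambda_iP_i$, and sum over $i$. ∎

## C Proof of Theorem 2

### C.1 Labelings That Few Labels Cannot Distinguish

**Lemma 7.** *Let $\{y_w\}_{w\in V}$ be finitely many deterministic labelings of $\mathcal X$. Suppose that for each $i\in[K]$ there is a set $B_i$ containing all the events $\{y_w=i\}$. Suppose also that under $Q(\cdot\mid B_i)$ these events are pairwise independent, each of probability $p_i$. If $w$ is uniform on $V$, the output $F$ of any learner with $n$ labels per class satisfies*
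$$\mathbb E\,\mathrm{rec}_i[F]\le\mathbb E\big[\mathbb E_Q[F_i\mid B_i]\big]+\Big(p_i\,|V|\prod_{j\in[K]}p_j^{\,n}\Big)^{-1/2}.$$

*Proof.* Put $\Pi=\prod_jp_j^n$. For a labeled sample $z=(z_{j,s})$, let $V_z$ be the set of indices consistent with it, and let $\nu(z)=\prod_{j,s}Q(z_{j,s}\mid B_j)$. Given $w$, the sample has probability $\nu(z)\mathbf 1[w\in V_z]/\Pi$. So the posterior of $w$ is uniform on $V_z$, and $z$ has marginal probability $\nu(z)|V_z|/(|V|\Pi)$. It follows that
$$\mathbb E\,|V_z|^{-1}\le\frac1{|V|\,\Pi}.$$
Given $z$ and $F$, the posterior mean of the recall is $\mathbb E_Q[F_i\,\zeta\mid B_i]$, where
$$\zeta=\frac1{p_i|V_z|}\sum_{w\in V_z}\mathbf 1[y_w=i].$$
Under $Q(\cdot\mid B_i)$, the function $\zeta$ has mean one and variance at most $1/(p_i|V_z|)$. The posterior mean is therefore at most $\mathbb E_Q[F_i\mid B_i]+(p_i|V_z|)^{-1/2}$. Take expectations and apply Jensen's inequality. ∎

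### C.2 Product Constructions

Let $(Z,Z')$ be a pair of finite random variables with squared maximal correlation $\sigma$. In its *product block* of dimension $d\ge2$, the pairs $(x_1,x_1'),\dots,(x_d,x_d')$ are independent copies of $(Z,Z')$. For $w\in[d]$, the label is read from $x_w$. These labelings are independent.

The maximal correlation of a product of independent pairs is the largest maximal correlation of a factor [20]. Conditioning on $x_w$ makes one factor trivial and leaves the others unchanged. Hence each class is $(1/\sigma)$-expanding. Its purity is determined by $(Z,Z')$, because only $x'_w$ carries information about $x_w$. We use two pairs.

**One-sided noise.** Let $0<p<\theta<1$ and $Z\sim\mathrm{Bernoulli}(p)$. A one is always kept. A zero becomes a one with probability
$$\beta=\frac{p(1-\theta)}{\theta(1-p)}.$$
Then $\mathbb P(Z'=1)=p/\theta$ and $\mathbb P(Z=1\mid Z'=1)=\theta$, so the class $\{x_w=1\}$ has purity $\theta$. For binary variables, the maximal correlation is the absolute value of the ordinary correlation. Therefore
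$$\sigma=\frac{p^2(1-p/\theta)^2}{p(1-p)\,(p/\theta)(1-p/\theta)}=\frac{\theta-p}{1-p}.\tag{11}$$

**Random lists.** Let $Z$ be uniform on $[k]$, and let $Z'$ be a uniformly random $r$-subset containing $Z$. Every class has purity $\theta=1/r$. The conditional mean of $g(Z)$ given $Z'$ is the average of $g$ over a uniform $r$-subset. The variance formula for sampling without replacement gives
$$\sigma=\frac{k-r}{r(k-1)}=\frac{k\theta-1}{k-1}.\tag{12}$$

### C.3 Completing the Proof

We take disjoint unions of blocks that share one index $w$. Each view also reveals its block.

**Part (a).** For each $i$, take a one-sided block $B_i$ with $p=\kappa_i$, $\theta=\theta_i$ and mass $\pi_i/\kappa_i$. The hypothesis gives $0<\kappa_i<\theta_i$. A point of $B_i$ has label $i$ if $x_w=1$ and is an outlier otherwise. Put any remaining mass on an isolated outlier.

By (11), $\sigma=(\theta_i-\kappa_i)/(1-\kappa_i)=1/\gamma_i$, so the parameters are as required. Also
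$$\mathbb E_Q[F_i\mid B_i]\le\frac{\mathrm{cov}_i[F]}{Q(B_i)}=\frac{\kappa_i\,\mathrm{cov}_i[F]}{\pi_i}.$$
Lemma 7 proves the claim once $|V|=d$ is large.

**Part (b).** Give each group of $k$ classes a list block whose mass is the total prior of the group. By (12), the parameters are as required. For each block $B$, the sum of $\mathbb E_Q[F_i\mid B]$ over its $k$ classes is at most one. Lemma 7 bounds the expected mean recall by
$$\frac1k+\Big(\frac{k^{Kn+1}}{|V|}\Big)^{1/2},\tag{13}$$
which is at most $1/k+\varepsilon$ for large $d$.

If $k=2^\ell$ and $r$ is a power of two, we use a different block. Let $x_1,\dots,x_d$ be independent and uniform in $\mathbb F_2^\ell$. Let $V=\{w\in\mathbb F_2^d:w_1=1\}$ and $y_w(x)=\sum_tw_tx_t$. Any two distinct elements of $V$ are linearly independent, so the labelings are uniform and pairwise independent. The augmentation draws a uniform subspace $W$ of size $r$ and reveals $W$ and all the cosets $x_t+W$. Given a view, the label is uniform on a coset of $W$, so the purity is $1/r$.

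Given the label, $x_2,\dots,x_d$ are independent and uniform, and they determine $x_1$. The characters $\chi_S=(-1)^{\sum_{t\ge2}\langle S_t,x_t\rangle}$ form an orthonormal basis of the functions on the class. For fixed $W$, conditioning on the view projects onto the characters with all $S_t\in W^\perp$. A fixed nonzero vector lies in $W^\perp$ with probability $(k/r-1)/(k-1)=1/\gamma$. So each nonconstant character survives with probability at most $1/\gamma$. By Parseval's identity, every class is $\gamma$-expanding. Now $|V|=2^{d-1}$ in (13), which gives the stated dimension. ∎

## D Proof of Theorem 3

**Part (b).** Use one one-sided block with $p=\pi_1=1/(1+\rho)$ and noise probability $\beta$. Then $\theta=1/(1+b)$. The label is 1 if $x_w=1$ and 2 otherwise. Reading the label from $x'_w$ has error $0$ on class 1 and error $\beta$ on class 2. By (11), $\sigma<\theta\le1/\gamma$, so both classes are $\gamma$-expanding. Lemma 7 with $B_1=B_2=\mathcal X$ and large $d$ gives $\mathbb E[\mathrm{rec}_1+\mathrm{rec}_2]\le1+2\varepsilon$.

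**Part (a).** Let $G$ be the set of views that the assumed classifier assigns to class 1. Then $\mathbb P(G\mid y=1)\ge1-\beta$ and $\mathbb P(G)\le\pi_1(1+b)$. By (1), $\theta_1\ge(1-\beta)^3/(1+b)$. Moreover, for every $\tau>0$,
$$\mathbb P(\tilde\eta_1(x')<\tau\mid y=1)\le\beta+\frac{\mathbb E[\tilde\eta_1\mathbf 1_{\tilde\eta_1<\tau}\mathbf 1_G]}{\pi_1}\le\beta+(1+b)\tau.\tag{14}$$

Put $a=\frac12\kappa(\frac1{1+b},\gamma)$, which is positive because $b<\gamma-1$. Take $\beta_0$ small and $C$ large. By Theorem 1, with probability at least $1-\delta$ the function $\varphi_0=\widehat F_1$ satisfies
$$0\le\varphi_0\le1,\qquad\mathbb E_Q\varphi_0=\pi_1,\qquad\mathbb E_{P_1}\varphi_0\ge a .$$

We propagate this pseudo label with gain $1/\tau$, using only $Q$ and $\mathcal A$:
$$\psi_j(x')=\min\Big\{1,\ \tfrac1\tau\,\mathbb E[\varphi_j(x)\mid x']\Big\},\qquad\varphi_{j+1}(x)=\mathbb E[\psi_j(x')\mid x].$$
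After $J$ steps, predict class 1 exactly when $\varphi_J(x)\ge a/2$.

*Error on class 2.* Each step multiplies the mean under $Q$ by at most $1/\tau$. Since $P_2\le Q/\pi_2$, Markov's inequality gives
$$P_2(\varphi_J\ge a/2)\le\frac{2\tau^{-J}}{a\rho}.\tag{15}$$

*Error on class 1.* For $g\in L^2(P_1)$, let $(Rg)(x')=\mathbb E[g(x)\mid x',y=1]$ and $(Tg)(x)=\mathbb E[(Rg)(x')\mid x]$. Then $T=R^*R$ is a self-adjoint Markov operator that preserves means under $P_1$. By Definition 2, it has norm at most $1/\gamma$ on functions of mean zero.

Since $\varphi_j\ge0$, we have $\mathbb E[\varphi_j\mid x']\ge\tilde\eta_1\,R\varphi_j$. Since also $R\varphi_j\le1$, it follows that $\psi_j\ge R\varphi_j-\mathbf 1_{\tilde\eta_1<\tau}$ on the views of class 1. Put $e(x)=\mathbb P(\tilde\eta_1(x')<\tau\mid x)$. On the support of $P_1$ we get $\varphi_{j+1}\ge T\varphi_j-e$, and hence
$$\varphi_J\ge T^J\varphi_0-\sum_{j<J}T^je .$$
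If $\varphi_J<a/2$, then $T^J\varphi_0<3a/4$ or $\sum_{j<J}T^je>a/4$. The function $T^J\varphi_0$ has mean at least $a$ and variance at most $\gamma^{-2J}/4$. Chebyshev's inequality, Markov's inequality and (14) give
$$P_1(\varphi_J<a/2)\le\frac{4\gamma^{-2J}}{a^2}+\frac{4J\big(\beta+(1+b)\tau\big)}a.\tag{16}$$

Choose $J=\lfloor\frac12\sqrt{\log\rho}\rfloor$ and $\tau=\exp(-J)$, so that $\tau^{-J}\le\rho^{1/4}$. Recall that $\beta=b/\rho$. For a suitable $c>0$, both (15) and (16) are at most $\exp(-c\sqrt{\log\rho})$ once $\beta_0$ is small enough. ∎

## E Generalization from Finite Unlabeled Samples: Proof of Theorem 6

Put $\tau=\varepsilon\pi_{\min}$, and write $\widehat{\mathbb E}$ for the mean over the $N$ unlabeled pairs. For a distribution $\mu$ on $\mathcal H$, define
$$m(x)=\mathbb E_\mu f(x),\qquad q(x')=\mathbb E_\mu h(x')^3,\qquad w(x,x')=\mathbb E_\mu\big[f(x)h(x')^{3/2}\big].$$
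Define features in the unit ball of $L^2(\mu)$ by
$$u_\mu(x)=\Big(\frac{f(x)}{\sqrt{m(x)+\tau}}\Big)_{(f,h)},\qquad v_\mu(x')=\Big(\frac{h(x')^{3/2}}{\sqrt{q(x')+\tau}}\Big)_{(f,h)} .$$
Their inner product is $\Gamma_\mu=w/\sqrt{(m+\tau)(q+\tau)}\in[0,1]$.

**Step 1: uniform convergence.** We claim that, with probability at least $1-\delta$, the empirical and true means differ by at most $\tau$ for each of these functions:

- $f$ and $\frac12(3fh-h^3)$, for all $(f,h)\in\mathcal H$;
- $\eta_i\Gamma_\mu$, for all $i\in[K]$ and all $\mu$.

The first item follows from Hoeffding's inequality and a union bound. For the second, $\eta_i\Gamma_\mu$ is at each point a $2\tau^{-2}$-Lipschitz function of $(m,q,w)\in[0,1]^3$. Maurer's inequality [11] bounds the Rademacher average of $\Lambda$-Lipschitz functions of a vector-valued class by $\sqrt2\Lambda$ times the Rademacher average of that class, taken with an independent sign for each coordinate.

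The vector $(m,q,w)$ is linear in $\mu$, so the supremum in the latter average is attained on $\mathcal H$. Massart's lemma bounds that average by $\sqrt{6\log|\mathcal H|/N}$. Symmetrization and McDiarmid's inequality then bound all the deviations by $O\big(\tau^{-2}\sqrt{\log(2K|\mathcal H|/\delta)/N}\big)$. This is at most $\tau$ when $C$ is large. We work on this event from now on.

**Step 2: an empirical version of Lemma 4.** At every $(x,x')$, the AM–GM and Hölder inequalities give
$$2(m+\tau)\Gamma_\mu+(q+\tau)\ \ge\ 3\big((m+\tau)w^2\big)^{1/3}\ \ge\ 3\,\mathbb E_\mu[fh].$$
Since $\Gamma_\mu\le1$, it follows that
$$\mathbb E_{(f,h)\sim\mu}\ \widehat{\mathbb E}\Big[f\,\Gamma_\mu-\tfrac12(3fh-h^3)\Big]\ge-\tfrac32\tau.\tag{17}$$

Let $\mathcal H_i=\{(f,h)\in\mathcal H:\widehat{\mathbb E}f\le\pi_i+\tau\}$. It contains $(\eta_i,\sqrt{\tilde\eta_i})$, and all its members have $\mathbb E_Qf\le\pi_i+2\tau$.

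By (17), every mixed strategy $\mu$ on $\mathcal H_i$ has a response $\Gamma_\mu$ with payoff at least $-3\tau/2$. The payoff vectors of these responses form a compact subset of $\mathbb R^{\mathcal H_i}$. The minimax theorem on its convex hull gives a finite convex combination $\Gamma=\sum_l\alpha_l\Gamma_{\mu_l}$, with each $\mu_l$ supported on $\mathcal H_i$, such that
$$\widehat{\mathbb E}[f\,\Gamma]\ge\tfrac12\widehat{\mathbb E}[3fh-h^3]-\tfrac32\tau\qquad\text{for all }(f,h)\in\mathcal H_i.\tag{18}$$
This combination is chosen from the unlabeled sample alone. We have $\Gamma=\langle u,v\rangle$ for the direct sums $u=\bigoplus_l\sqrt{\alpha_l}\,u_{\mu_l}$ and $v=\bigoplus_l\sqrt{\alpha_l}\,v_{\mu_l}$, which lie in the unit ball.

**Step 3: population properties.** For $\mu$ supported on $\mathcal H_i$ and any $\xi$, Cauchy–Schwarz gives
$$\|\mathbb E_Q[\xi u_\mu]\|^2\le\mathbb E_\mu\Big[\mathbb E_Qf\cdot\mathbb E_Q\frac{f\,\xi^2}{m+\tau}\Big]\le(1+2\varepsilon)\,\pi_i\,\mathbb E_Q\xi^2 .$$
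This bound passes to the direct sum. So $u_i=u/\sqrt{1+2\varepsilon}$ satisfies (9), and hence (2), with $\pi=\pi_i$.

By (18) and Step 1, $\mathbb E[\eta_i\Gamma]\ge\pi_i\sqrt{\theta_i}-\frac72\tau$. Since $(1+2\varepsilon)^{-1/2}\ge1-\varepsilon$ and $\Gamma\in[0,1]$,
$$\mathbb E[\langle u_i,v\rangle\mid y=i]\ge\big(\sqrt{\theta_i}-\tfrac92\varepsilon\big)_+ .$$
The square of the right-hand side is at least $\theta_i-9\varepsilon$. Step 1 of Appendix B.1 now gives
$$\|c_i\|^2\ge\kappa(\theta_i,\gamma_i)-\frac{9\gamma_i\varepsilon}{\gamma_i-1}.$$

**Step 4: the classifier.** Run steps 2–4 of Algorithm 1 with these features, and let $\mathcal C$ be the set of all classifiers. Problem (5) then has the pointwise solution
$$F^\lambda_i(x)=\frac{\lambda_it_i(x)^2/\pi_i}{\sum_{j\in[K]}\lambda_jt_j(x)^2/\pi_j},$$
with an arbitrary prediction where the denominator vanishes. This formula does not involve $Q$. Proposition 5 and Steps 2–3 of Appendix B.1 apply unchanged and give the stated bound. ∎
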